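# How Much Entanglement Reconciles Quantum Differential Privacy with Bell Nonlocality

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Sadeghi and Shi showed that a product mechanism can become more private when its input is promised to be highly entangled. Their model has the layout of a Bell experiment. We ask how private the mechanism can be if that experiment is still to violate a Bell inequality. For local dimension $N$ and entanglement entropy at least $s$, we show that the least such privacy budget has order
$$\min\Bigl\{1,\sqrt{\log N-s+1/N}\Bigr\},$$
up to a factor polylogarithmic in this quantity. Until the entanglement is within a constant of its maximum, a small absolute budget therefore forces a local hidden variable model for all measurements. Closer to the maximum, in large dimension, nonlocality survives arbitrarily strong privacy. If the noise may depend on the measurement setting, we remove the logarithms whenever $\log N-s\ge N^{\kappa-1}$ for a fixed $\kappa>0$. The same construction gives a Bell violation of the optimal order $\sqrt n$ when one party has $n$ outcomes and the other has two.

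## 1 Introduction

Differential privacy [1] bounds the factor by which a change of input can change the probability of an observation. A quantum channel is $\varepsilon$-quantum locally differentially private ($\varepsilon$-QLDP) if this factor is at most $e^\varepsilon$ for all input states and all output measurements [2, 3].

Wang, Sadeghi and Shi [4] introduced a bipartite version with a promise on the input. Let $\mathbb H_s$ be the set of pure states on $\mathbb C^N\otimes\mathbb C^N$ with entanglement entropy at least $s$.

**Definition 1 (Entanglement-constrained QLDP [4]).** A product channel $\mathcal E=\mathcal E_A\otimes\mathcal E_B$ is *ECLM-$\varepsilon$-QLDP on $\mathbb H_s$* if
$$\operatorname{Tr}[(M_a\otimes M_b)\mathcal E(\psi)]\le e^\varepsilon\operatorname{Tr}[(M_a\otimes M_b)\mathcal E(\psi')]$$
for all local POVM elements $M_a,M_b$ and all $\psi,\psi'\in\mathbb H_s$.

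### 1.1 Motivation: Differential Privacy vs Bell Nonlocality

The authors of [4] point out that their setup is a Bell experiment, and suggest a connection between privacy and nonlocality. The nonlocality they discuss belongs to the input. Their example mechanisms are entanglement breaking, so none of it reaches the output. We ask whether it can.

> What is the least privacy budget on $\mathbb H_s$ at which the output can still violate a Bell inequality?

The answer depends on $N$ and $s$ through
$$\Delta:=\log N-s,\qquad \delta:=\min\{1,\max\{\Delta,1/N\}\}.$$

**Theorem 1 (Informal).** *The least budget compatible with a Bell nonlocal output lies between $c\sqrt\delta$ and $C\sqrt\delta\log^2(e/\delta)$, for absolute constants $c,C>0$.*

*(i) (Low-entanglement regime). If $\Delta\ge1$, it lies between two positive absolute constants.*

*(ii) (High-entanglement regime). If $1/N\le\Delta\le1$, it is $\sqrt\Delta$ up to logarithms of $1/\Delta$.*

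*(iii) (Saturated regime). If $\Delta\le1/N$, it is $N^{-1/2}$ up to logarithms of $N$.*

The threshold in [4] depends on the mechanism. Theorem 1 optimizes over all mechanisms, and its transition occurs within the last nat of entanglement.

### 1.2 Related Work

The closest result is due to Bhalerao, Nuradha and Leditzky [5]. They prove that an $\varepsilon$-QLDP channel on $\mathbb C^N$ breaks entanglement if $\varepsilon\le\log\frac N{N-1}$, and that this threshold is optimal. This gives Bell locality for budgets of order $1/N$. We find that the threshold for locality is $N^{-1/2}$ up to logarithms when one side is private, and a constant when both are. Li, Guan and Ying [6] study a different role of entanglement, as side information held by the adversary.

The use of Grothendieck's inequality for two-outcome correlations goes back to Tsirelson [7]. Acín, Gisin and Toner [8] used it to construct local models, and Degorre et al. [9] extended factorization norms to general behaviors. Lemma 1 is a variant of these ideas. With many outcomes, Bell violations are unbounded [10, 11], so the main task is to derive a bounded factorization from privacy.

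Palazuelos and Yin [12] found violations of order $\sqrt n/\log^2n$ with $n$ outcomes on one side and two on the other, and proved an $O(\sqrt n)$ upper bound. Their asymmetry suggested our constructions. We also use the randomizing channels of [13, 14], a random-basis test in the spirit of [10, 15], and the replacement argument behind the invariance principle of Mossel, O'Donnell and Oleszkiewicz [16].

### 1.3 Paper Organization

Section 2 defines the critical budgets. Section 3 states Theorems 2–5 and deduces Theorem 1. Section 4 gives two examples, and Section 5 concludes. The proofs are in the appendices.

## 2 Problem Definition

Throughout, $N\ge2$, $0\le s\le\log N$, and logarithms are natural. The letters $c,C$ denote positive absolute constants that may change from line to line.

### 2.1 Bell Experiments on Entangled Quantum States

A *Bell experiment* consists of finitely many POVMs $\{A_{a|x}\}_a$ for Alice and $\{B_{b|y}\}_b$ for Bob, each with finitely many outcomes. We call their elements *effects* and discard zero effects. The behavior on a state $\rho$ is
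$$P_\rho(a,b|x,y)=\operatorname{Tr}[(A_{a|x}\otimes B_{b|y})\rho].$$
A behavior is *local* if it is a mixture of products $P(a|x)P(b|y)$. A state is *Bell nonlocal* if some experiment has a nonlocal behavior on it.

**Definition 2 (Private experiment).** An experiment on $\mathbb C^N\otimes\mathbb C^N$ is *$\varepsilon$-private on $\mathbb H_s$* if $P_\psi\le e^\varepsilon P_{\psi'}$ entrywise for all $\psi,\psi'\in\mathbb H_s$.

### 2.2 Critical Privacy Budgets

**Definition 3 (Critical budgets).**

- $\varepsilon_{\rm ch}(N,s)$ is the infimum of $\varepsilon$ such that some product channel is ECLM-$\varepsilon$-QLDP on $\mathbb H_s$ and maps some state of $\mathbb H_s$ to a Bell nonlocal state.
- $\varepsilon_{\rm exp}(N,s)$ is the infimum of $\varepsilon$ such that some experiment is $\varepsilon$-private on $\mathbb H_s$ and has a nonlocal behavior on some state of $\mathbb H_s$.

### 2.3 The System Setup: Why Two Budgets

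The first budget belongs to the model of [4], in which one channel must withstand every local measurement. In the second, each party may choose its noise after learning its setting, and releases only a classical outcome.

Measuring the output of a private channel gives a private experiment, with effects $\mathcal E_A^\dagger(M_a)$ and $\mathcal E_B^\dagger(M_b)$. Hence
$$\varepsilon_{\rm exp}(N,s)\le\varepsilon_{\rm ch}(N,s).$$
We prove our lower bounds for $\varepsilon_{\rm exp}$, so they hold for channels of any output dimension.

## 3 Main Results

### 3.1 Locality without an Entanglement Constraint

Let $K_G<1.783$ be the real Grothendieck constant. Let $e^{\varepsilon_A}$ and $e^{\varepsilon_B}$ be the largest condition numbers among Alice's and Bob's effects. If Alice measures the output of an $\varepsilon$-QLDP channel, then $\varepsilon_A\le\varepsilon$.

**Theorem 2 (Unconstrained Locality).** *An experiment has a local behavior on every state if either*

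*(i) $\varepsilon_A,\varepsilon_B$ are finite and $\sinh(\varepsilon_A/2)\sinh(\varepsilon_B/2)\le 1/(4K_G)$, or*

*(ii) $e^{\varepsilon_A}-1\le 1/(2K_G\sqrt N)$.*

*In particular, $\varepsilon_{\rm exp}(N,0)\ge1.46$ for every $N$.*

The proof is in Appendix C.

### 3.2 Locality under an Entanglement Constraint

Privacy on $\mathbb H_s$ does not bound condition numbers. Indeed, [4] shows that a mechanism with $\varepsilon_A=\infty$ can be private there. A local model exists nevertheless.

**Theorem 3 (Entanglement-Constrained Locality).** *There is an absolute constant $c>0$ such that every experiment that is $c\sqrt\delta$-private on $\mathbb H_s$ has a local behavior on every state of $\mathbb H_s$.*

The proof is in Appendix D. The difficulty is that a state of $\mathbb H_s$ may have Schmidt coefficients much larger than $1/N$, in directions where the effects are also large. We factorize the correlations separately at each scale of the Schmidt spectrum. The entropy constraint makes the costs summable with no loss in $N$.

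### 3.3 Private Mechanisms with Nonlocal Outputs

**Theorem 4 (Fixed Channels).** *For all $N$ and $s$,*
$$\varepsilon_{\rm ch}(N,s)\le C\sqrt\delta\,\log^2(e/\delta).$$
*Moreover, for large $N$ there are an $O(\log^2N/\sqrt N)$-QLDP channel and a $\log(N+1)$-QLDP channel on $\mathbb C^N$ whose product has a Bell nonlocal output.*

The proof is in Appendix E. Both parties reduce their systems to dimension about $1/\delta$. Alice then applies a randomizing channel, and Bob depolarizes. The second statement shows that both parts of Theorem 2 are sharp up to a factor $O(\log^2N)$.

**Theorem 5 (Exact Order for Experiments).** *For $0<\kappa\le1$ there is a constant $C_\kappa$ such that*
$$\varepsilon_{\rm exp}(N,s)\le C_\kappa\sqrt\delta\qquad\text{whenever }\delta\ge N^{\kappa-1}.$$
*Two outcomes per party suffice.*

The proof is in Appendix F. The logarithms in Theorem 4 arise because a classical player can select rare outcomes with unusually high scores. To prevent this, we transport Alice's classical response to a function of Bob's setting that remains almost bounded by one.

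### 3.4 The Phase Diagram of Private Nonlocality

Theorems 3 and 4 give
$$c\sqrt\delta\le\varepsilon_{\rm exp}(N,s)\le\varepsilon_{\rm ch}(N,s)\le C\sqrt\delta\log^2(e/\delta),$$
which establishes Theorem 1. Along a sequence of pairs $(N,s)$, the critical budget therefore tends to zero **if and only if** $N\to\infty$ and $\log N-s\to0$. The weaker condition $s/\log N\to1$ does not suffice.

For fixed $\Delta>0$ and all sufficiently large $N$, Theorem 5 with $\kappa=1/2$ gives the exact order:
$$c\min\{1,\sqrt\Delta\}\le\varepsilon_{\rm exp}(N,\log N-\Delta)\le C\min\{1,\sqrt\Delta\}.$$

## 4 Examples

### 4.1 Depolarizing Channels and the CHSH Inequality

Write $\mathcal D_\eta(\rho)=\eta\rho+(1-\eta)I/n$ on $\mathbb C^n$. For qubits, $\mathcal D_\eta\otimes\mathcal D_\eta$ preserves a CHSH violation when $\eta^2>1/\sqrt2$. Its budget is $2\log\frac{1+\eta}{1-\eta}$ on $\mathbb H_0$ and $\log\frac{1+\eta^2}{1-\eta^2}$ on $\mathbb H_{\log2}$. At the CHSH threshold these are about $4.897$ and $1.763$.

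**Proposition 1.** *For all $N$ and $s$, we have $\varepsilon_{\rm ch}(N,0)\le4.9$ and $\varepsilon_{\rm ch}(N,s)\le9$. Two-outcome measurements witness both bounds.*

### 4.2 An Optimal Violation with One Dichotomic Party

Omitting the noise from the construction of Theorem 5 closes the logarithmic gap in [12].

**Proposition 2.** *Let Alice have outcomes $\pm$ and Bob have $n+1$ outcomes. Some linear functional of the correlators $P(+,b|x,y)-P(-,b|x,y)$ has modulus at most $4$ on local behaviors and quantum value at least $c\sqrt n$.*

Both propositions are proved in Appendix G.

## 5 Conclusion

We determined, up to logarithms, how strong entanglement-constrained privacy can be before it forces Bell locality. The critical budget follows a square-root law in the entropy deficit, with a ceiling of constant order and a floor near $N^{-1/2}$.

We have not determined whether logarithms are necessary for a fixed channel, or for experiments with $\delta$ close to $1/N$. The exact value at $s=0$, which lies in $[1.46,4.9]$, also remains open.

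## Appendix A. Notation Table

| Symbol | Description |
|---|---|
| $\tau$ | Normalized trace $\operatorname{Tr}/N$ |
| $\Vert u\Vert_\tau$ | $\tau(u^2)^{1/2}$ for Hermitian $u$ |
| $\Phi_n$ | Maximally entangled state $n^{-1/2}\sum_j e_j\otimes e_j$ |
| $D(\rho)$ | Entropy deficit $\log N-S(\rho)$ |
| $\gamma_2(R)$ | The norm $\inf\max_i\Vert\xi_i\Vert\max_j\Vert\zeta_j\Vert$ over real factorizations $R_{ij}=\langle\xi_i,\zeta_j\rangle$ |
| $x_+$, $\log_+x$ | $\max\{x,0\}$ and $(\log x)_+$ |

## Appendix B. Technical Lemmas

We use Pinsker's inequality and the Gibbs variational inequality, the latter for Hermitian $Z$:
$$\|\rho-I/N\|_1\le\sqrt{2D(\rho)},\qquad \operatorname{Tr}\rho Z\le D(\rho)+\log\tau(e^Z).\tag{1}$$
Grothendieck's inequality [17] states that if $\gamma_2(R)\le1/K_G$, then $R_{ij}=\mathbb E f_ig_j$ for some random signs $f_i,g_j$.

**Lemma 1 (Locality criterion).** *Let $P$ be a non-signaling behavior, with outcomes of probability zero removed. Suppose that*
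$$\frac{P(a,b|x,y)}{P(a|x)P(b|y)}=R_{xa,yb}+\alpha_{xa},\qquad\gamma_2(R)\le\frac1{4K_G}.$$
*Then $P$ is local.*

*Proof.* Write $R_{xa,yb}=\frac14\mathbb Ef_{xa}g_{yb}$ with random signs. Multiplying all of them by one independent uniform sign makes their means zero. Put
$$\tilde f_{xa}=f_{xa}-\sum_{a'}P(a'|x)f_{xa'},$$
and define $\tilde g$ likewise.

Apply both centering operations to the hypothesis. They remove $\alpha$ and subtract $1$ from the left side. Therefore
$$P(a,b|x,y)=\mathbb E\Bigl[P(a|x)\bigl(1+\tfrac12\tilde f_{xa}\bigr)\cdot P(b|y)\bigl(1+\tfrac12\tilde g_{yb}\bigr)\Bigr].$$
Since $\tilde f,\tilde g$ are centered and bounded by $2$, both factors are probability distributions. ∎

**Lemma 2 (Privacy criterion).** *Let $\delta<1$, $\ell\ge1$ and $\eta\in[0,1]$. Suppose that Alice's effects are multiples of operators $X$, and Bob's are multiples of operators $(1-\eta)I+\eta W$, where*
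$$\tau(X)=\tau(W)=1,\qquad0\le X\le\ell I,\qquad0\le W\le(\ell/\delta)I.$$
*If $\beta:=\ell\sqrt\delta+3\ell^2\eta\le1/2$, then the experiment is $3\beta$-private on $\mathbb H_s$.*

*Proof.* Since $\delta<1$, we have $\Delta\le\delta$. On any state of $\mathbb H_s$, Pinsker's inequality gives $|\langle X\otimes I\rangle-1|\le\ell\sqrt\delta$.

Apply (1) to $Z=\delta W/\ell$ and use $e^Z\le I+2Z$. This gives $\langle I\otimes W\rangle\le\ell+2$, so $0\le\langle X\otimes W\rangle\le3\ell^2$. Hence
$$\langle X\otimes((1-\eta)I+\eta W)\rangle\in[1-\beta,1+\beta].$$
Finally, $\log\frac{1+\beta}{1-\beta}\le3\beta$. ∎

**Lemma 3 (Finitely many settings).** *Let the settings range over probability spaces, with measurable POVMs having a fixed finite number of outcomes. If every finite subexperiment is local on $\rho$, then $P_\rho$ is a uniform limit of finite mixtures of measurable deterministic local behaviors.*

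*Proof.* The set of POVMs is compact. Partition each setting space into finitely many measurable cells on which the effects vary by an arbitrarily small amount. Take a local model for one representative of each cell, and use it throughout the cell. ∎

For the last lemma, let $G=(G_e)$ be a standard Gaussian vector indexed by the pairs $e=(j,k)$ with $1\le j<k\le N$. Let $z=(z_1,\dots,z_r)$ consist of independent uniform vectors in $\{\pm1\}^N$, and put
$$\xi_e(z)=r^{-1/2}\sum_{i=1}^rz_{ij}z_{ik}.$$

**Lemma 4 (Transport of bounded functions).** *Let $p\ge6$ and $\sigma=1/(2(p-1))$. There is a linear contraction $\mathsf L:L^2(G)\to L^2(z)$ with $\mathsf LG_e=\sigma\xi_e$ and*
$$\bigl\|(|\mathsf Lf|-1)_+\bigr\|_p\le\tfrac p2\,r^{-1/6}\qquad\text{whenever }|f|\le1.$$

*Proof.* Let $T_t$ be the Ornstein–Uhlenbeck operator, which multiplies Hermite degree $k$ by $t^k$. For $y\in\{\pm1\}^N$, set
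$$(S_tf)(y)=\mathbb Ef+t\sum_{j<k}\mathbb E[fG_{jk}]\,y_jy_k.$$
Then $S_1$ is an $L^2$ contraction and $S_t=S_1T_t$.

Hypercontractivity [18] says that the Gaussian and Boolean noise operators with parameter at most $(p-1)^{-1/2}$ are contractions from $L^2$ to $L^p$. The map $S_t$ equals $S_1$ followed by Boolean noise with parameter $\sqrt t$. Thus $S_{2\sigma}$ and $T_{2\sigma}$ are contractions from $L^2$ to $L^p$. By Minkowski's inequality, so are their tensor products.

For independent copies $g_i$ of $G$, define
$$F=f\Bigl(r^{-1/2}\sum_{i=1}^r g_i\Bigr),\qquad X_i=\bigl(S_\sigma^{\otimes i}\otimes T_\sigma^{\otimes(r-i)}\bigr)F,\qquad\mathsf Lf=X_r.$$
Then $\mathsf L$ is a contraction and $\mathsf LG_e=\sigma\xi_e$.

Now let $|f|\le1$, so that $|X_0|\le1$. Fix $i$ and condition on all blocks of variables except the $i$-th. The variables $X_{i-1}$ and $X_i$ have the same conditional mean $Y$. Write $X_{i-1}=Y+Z$ and $X_i=Y+Z'$. Since $Z'$ is the image of $Z$ under $S_1$ in block $i$, its conditional variance is at most that of $Z$.

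Let $E_i$ average over block $i$. Hypercontractivity bounds both $\|Z\|_p$ and $\|Z'\|_p$ by $\|(I-E_i)T_{1/2}^{\otimes r}F\|_2$. The function $F$ is symmetric in the blocks, and a Hermite monomial of degree $k$ involves at most $k$ blocks. Hence
$$\|Z\|_p,\ \|Z'\|_p\le\Bigl(\frac1r\max_{k\in\mathbb N}k4^{-k}\Bigr)^{1/2}=\frac1{2\sqrt r}=:d.$$

Let $\varphi(x)=(|x|-1)_+^p$ and $M^p=\max_i\mathbb E\varphi(X_i)$. The function $\varphi$ is convex, so $\mathbb E\varphi(Y)\le M^p$. It also satisfies $|\varphi'''(x)|\le p^3(|x|-1)_+^{p-3}$.

Expand $\mathbb E\varphi(X_i)-\mathbb E\varphi(X_{i-1})$ around $Y$. The first-order terms vanish, and the second-order difference is nonpositive. By Hölder's inequality, the two remainders sum to at most $\frac{p^3}3(M+d)^{p-3}d^3$. Summing over $i$ gives
$$M^p\le\frac{p^3}{24\sqrt r}(M+d)^{p-3}.$$
If $M\le pd$, the claim holds. Otherwise $(1+d/M)^{p-3}\le e$, so $M^3\le p^3/(8\sqrt r)$. ∎

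## Appendix C. Proof of Theorem 2

**(i)** Purify the state to $\psi$, and put
$$\xi_{xa}=\Bigl(\frac{A_{a|x}}{P(a|x)}-I\Bigr)\psi,\qquad\zeta_{yb}=\Bigl(\frac{B_{b|y}}{P(b|y)}-I\Bigr)\psi.$$
The ratio in Lemma 1 equals $1+\operatorname{Re}\langle\xi_{xa},\zeta_{yb}\rangle$. If $A_{a|x}$ has extreme eigenvalues $m\le M$ and mean $\mu$, its variance is at most $(M-\mu)(\mu-m)$. Therefore
$$\|\xi_{xa}\|^2\le\frac{(M-\mu)(\mu-m)}{\mu^2}\le\frac{(M-m)^2}{4Mm}\le\sinh^2(\varepsilon_A/2).$$
The same holds for Bob, and Lemma 1 applies.

**(ii)** Write $A_{a|x}/P(a|x)=\alpha_{xa}I+u_{xa}$ with $\|u_{xa}\|\le(e^{\varepsilon_A}-1)/2$. Let $\rho_{yb}$ be Alice's state conditioned on Bob's outcome. The ratio equals $\alpha_{xa}+\operatorname{Tr}(u_{xa}\rho_{yb})$. The Hilbert–Schmidt inner product shows that the last term has $\gamma_2$ norm at most $\sqrt N(e^{\varepsilon_A}-1)/2$. Lemma 1 applies again.

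Finally, $\mathbb H_0$ contains all products of eigenvectors. Thus $\varepsilon$-privacy on $\mathbb H_0$ implies $\varepsilon_A+\varepsilon_B\le\varepsilon$. For $\varepsilon\le1.46$, the product in (i) is at most $\sinh^2(0.365)<0.14<1/(4K_G)$. ∎

## Appendix D. Proof of Theorem 3

Let the experiment be $\varepsilon$-private with $\varepsilon=c\sqrt\delta$, and put $\theta=3(e^\varepsilon-1)$. We take $c$ small enough that $\theta\le\sqrt\delta$.

**Step 1. Reduction to a factorization bound.** Write each effect as $A=\tau(A)(I+u)$ or $B=\tau(B)(I+v)$, with $u,v$ traceless. The state $I/N^2$ is a mixture of maximally entangled states, all of which lie in $\mathbb H_s$. Privacy therefore gives
$$\langle(I+u)\otimes(I+v)\rangle_\phi\in[e^{-\varepsilon},e^\varepsilon]\qquad(\phi\in\mathbb H_s).$$
Summing over one party's outcomes gives the same bounds for $I+u$ and for $I+v$. Hence, for every pair $u,v$ and every $\phi\in\mathbb H_s$,
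$$|\langle u\otimes I\rangle_\phi|,\quad|\langle I\otimes v\rangle_\phi|,\quad|\langle u\otimes v\rangle_\phi|\ \le\theta.\tag{2}$$

Fix $\psi\in\mathbb H_s$. Let $\bar u,\bar v$ be the means in $\psi$, and put $\Gamma_{uv}=\langle u\otimes v\rangle_\psi$. The ratio in Lemma 1 is
$$1+\frac{\Gamma_{uv}-\bar u\bar v}{(1+\bar u)(1+\bar v)}.$$
The fraction has $\gamma_2$ norm at most $e^{2\varepsilon}(\gamma_2(\Gamma)+\theta^2)$. For small $c$, it is thus enough to prove
$$\gamma_2(\Gamma)\le C\theta/\sqrt\delta.\tag{3}$$

Work in Schmidt bases of $\psi$, with coefficients $\lambda_1\ge\dots\ge\lambda_N$. Then
$$\Gamma_{uv}=\sum_{i,j}\sqrt{\lambda_i\lambda_j}\operatorname{Re}(u_{ij}v_{ij}).$$
The part $\Gamma^S$ of this sum over a set $S$ of index pairs satisfies
$$\gamma_2(\Gamma^S)\le\max_S\sqrt{\lambda_i\lambda_j}\cdot\max_u\Bigl(\sum_S|u_{ij}|^2\Bigr)^{1/2}\max_v\Bigl(\sum_S|v_{ij}|^2\Bigr)^{1/2}.\tag{4}$$

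The deficit of a probability vector $\lambda$ is $\frac1N\sum_jh(N\lambda_j)$, where $h(x)=x\log x-x+1$. We have
$$0\le h(x)\le\min\{(x-1)^2,\ (x-1)\log x\}.$$
Let $m=\lceil\delta N\rceil$. Then $\lambda_m\le e/N$. For $\Delta>1$ this holds because $m=N$. For $\Delta\le1$ it holds because $m\ge N\Delta$ and $h(x)>1$ for $x>e$.

We will test (2) on states $\sum_j\sqrt{\mu_j}\,e_j\otimes f_j$. Here $(e_j)$ and $(f_j)$ are arbitrarily ordered eigenbases of $u$ and $v$, with eigenvalues $u_j$ and $v_j$. If $\mu$ has deficit at most $\Delta$, we obtain
$$\Bigl|\sum_j\mu_ju_j\Bigr|,\quad\Bigl|\sum_j\mu_jv_j\Bigr|,\quad\Bigl|\sum_j\mu_ju_jv_j\Bigr|\ \le\theta.\tag{5}$$

**Step 2. The case $\Delta\le1/N$.** For a uniform permutation $\pi$, tracelessness and (5) give
$$\frac{\|u\|_\tau^2\|v\|_\tau^2}{N-1}=\mathbb E_\pi\Bigl(\frac1N\sum_ju_jv_{\pi(j)}\Bigr)^2\le\theta^2.$$
Here $m=1$, so (4) gives $\gamma_2(\Gamma)\le e\theta\sqrt N$. This is (3).

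From now on $\Delta>1/N$, so $\delta=\min\{1,\Delta\}$ and $m\le2\delta N$.

**Step 3. Large eigenvalues of the effects.** For $t>0$ define the nonincreasing weight
$$w(t)=\frac1\delta+\frac1\Delta\log_+\frac{\delta N}t.$$
It satisfies $w(t/2)\le2w(t)$. For a set $J$ of $k$ indices, put
$$\nu=\frac1{2w(k)}\le\frac\delta2,\qquad\mu=\frac{1-\nu}N+\frac\nu k\mathbf 1_J.$$
Using $h(x)\le(x-1)\log x$, the deficit of $\mu$ is at most
$$\nu\log(1+2\nu N/k)\le\nu\bigl(1+\log_+(\delta N/k)\bigr)\le\nu\Delta w(k)\le\Delta.$$
Apply (5) to $\mu$ and to the uniform vector. It follows that the averages of $u_j$, $v_j$ and $u_jv_j$ over $J$ have modulus at most $2\theta/\nu=4\theta w(k)$.

Let $a_j$ be the maximum, over Alice's operators $u$, of the $j$-th largest singular value. Define $b_j$ likewise for Bob. Among the $j$ eigenvalues of largest modulus of $u$, at least $\lceil j/2\rceil$ share a sign, and the same holds for $v$. Placing these eigenvalues in $J$ gives
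$$a_j,\quad b_j,\quad a_jb_j\ \le8\theta w(j).\tag{6}$$
The product bound uses that (5) holds for every pair $u,v$.

For $j\le m$ we have $w(j)^2\le\delta^{-2}\log^2(em/j)\le C\delta^{-2}\sqrt{m/j}$. Consequently
$$\sum_{j\le t}a_j^2\le C\theta^2\delta^{-2}\sqrt{mt}\qquad(0<t\le m).\tag{7}$$

Given an integer $k\le m$, take $t=k^2/m$ and $j=\lceil t\rceil$. Then $w(j)\le w(t)\le2w(k)$, and (7) gives
$$\sum_{i\le k}a_i^2\le k\bigl(a_j^2+C\theta^2/\delta^2\bigr).$$
The same holds for $b$. Using all three bounds in (6), together with $w\ge1/\delta$ and $\theta\le\sqrt\delta$, we obtain
$$\Bigl(\sum_{i\le k}a_i^2\sum_{i\le k}b_i^2\Bigr)^{1/2}\le k\Bigl(a_j+\frac{C\theta}\delta\Bigr)\Bigl(b_j+\frac{C\theta}\delta\Bigr)\le\frac{C\theta}{\sqrt\delta}\,k\,w(k).\tag{8}$$

**Step 4. The variance of the effects.** We claim that
$$\|u\|_\tau,\ \|v\|_\tau\le C\theta/\sqrt\delta.\tag{9}$$
Put $H=8\theta/\delta$. By (6), $a_m\le H$. By (7), the eigenvalues of modulus above $H$ contribute at most $C\theta^2/\delta$ to $\tau(u^2)$.

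Let $\hat u$ be $u$ with those eigenvalues replaced by zero. If $\hat u\ne0$, set
$$t=\min\Bigl\{\frac1{2H},\frac{\sqrt\delta}{\|\hat u\|_\tau}\Bigr\},\qquad\rho=\frac{I+t(\hat u-\tau(\hat u)I)}N.$$
This is a state with $D(\rho)\le t^2\|\hat u\|_\tau^2\le\Delta$, so it has a purification in $\mathbb H_s$. By (2),
$$t\|\hat u\|_\tau^2=\operatorname{Tr}\rho u\le\theta.$$
Either value of $t$ gives $\|\hat u\|_\tau^2\le16\theta^2/\delta$. The argument for $v$ is identical.

**Step 5. Summation over scales.** On the pairs with $\min(i,j)\ge m$, we have $\sqrt{\lambda_i\lambda_j}\le e/N$. By (4) and (9), this part of $\Gamma$ has $\gamma_2$ norm at most $C\theta^2/\delta\le C\theta/\sqrt\delta$.

Split the remaining pairs into the sets
$$S_k=\{(i,j):k\le\min(i,j)<\min(2k,m)\},$$
where $k$ runs over the powers $1,2,4,\dots$ below $m$. Each $S_k$ is covered by $k$ rows and $k$ columns. Any $k$ diagonal entries of $u^2$ sum to at most $\sum_{i\le k}a_i^2$, so
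$$\sum_{S_k}|u_{ij}|^2\le2\sum_{i\le k}a_i^2.$$
By (4), (8) and the monotonicity of $\lambda_jw(j)$,
$$\sum_k\gamma_2(\Gamma^{S_k})\le\frac{C\theta}{\sqrt\delta}\sum_kk\lambda_kw(k)\le\frac{C\theta}{\sqrt\delta}\sum_{j<m}\lambda_jw(j).$$

Apply (1) to the diagonal matrices with entries $\mathbf 1_{j<m}$ and $\frac12\log_+(\delta N/j)$. Their values of $\tau(e^Z)$ are at most $1+(e-1)\delta$ and $1+2\delta$. Therefore
$$\sum_{j<m}\lambda_j\le\min\{1,e\Delta\}\le e\delta,\qquad\sum_j\lambda_j\log_+\frac{\delta N}j\le6\Delta.$$
Thus $\sum_{j<m}\lambda_jw(j)\le e+6$. This proves (3) and the theorem. ∎

## Appendix E. Proof of Theorem 4

For a uniform unit vector $y\in\mathbb C^n$ and a Hermitian $X<I$,
$$\mathbb E\,e^{n\langle y|X|y\rangle}\le\det(I-X)^{-1}.\tag{10}$$
To see this, write a standard complex Gaussian vector as $\|g\|y$ and apply Jensen's inequality to $\|g\|^2$, whose mean is $n$.

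**Step 1. A randomizing channel.** Let $U_1,\dots,U_n$ be independent Haar unitaries on $\mathbb C^n$, with $n\ge2$. Define a unital channel by
$$\mathcal R^\dagger(M)=\frac1n\sum_iU_iMU_i^\dagger.$$
For fixed unit vectors $\phi,\chi$, inequality (10) with $X=\frac12|\phi\rangle\langle\phi|$ gives
$$\Pr\Bigl[\sum_i|\langle\phi|U_i|\chi\rangle|^2>25\Bigr]\le2^ne^{-25n/2}.$$
Take a union bound over pairs from a $1/4$-net of size at most $9^{2n}$. Passing from the net to the sphere at most doubles the norm of a sesquilinear map. Outside an event of probability at most $e^{-3n}<1/12$, we therefore have
$$\mathcal R^\dagger(M)\le100\,\frac{\operatorname{Tr}M}n\,I\qquad(M\ge0).\tag{11}$$

Let $T$ be the restriction of $\mathcal R^\dagger$ to the traceless Hermitian matrices. These form a real Hilbert space of dimension $d=n^2-1$ under the Hilbert–Schmidt inner product. The map $T$ is an average of $n$ independent orthogonal maps of mean zero. When its moments are expanded, terms in which some index occurs only once vanish. In Schatten norms this gives
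$$\mathbb E\|T\|_2^2=d/n,\qquad\mathbb E\|T\|_4^4\le3d/n^2.$$
Hölder's inequality gives $\mathbb E\|T\|_1\ge d/\sqrt{3n}$, and Cauchy–Schwarz gives $\mathbb E\|T\|_1^2\le d^2/n$. By the Paley–Zygmund inequality,
$$\|T\|_1\ge\frac d{2\sqrt{3n}}\tag{12}$$
with probability at least $1/12$. Fix a channel satisfying both (11) and (12).

**Step 2. A Bell test.** We show that
$$\omega_\eta=\eta(\mathcal R\otimes{\rm id})(\Phi_n)+(1-\eta)I/n^2$$
is Bell nonlocal whenever $\eta_n:=100\log^2n/\sqrt n\le\eta\le1$.

The settings are independent Haar bases, with rank-one projectors $\Pi_a$ and $Q_b$. Alice measures $\{\Pi_a\}$ and Bob measures $\{Q_b^{\mathsf T}\}$. With $u_a=\Pi_a-I/n$ and $v_b=Q_b-I/n$, the outcome probabilities are
$$\frac1{n^2}+\frac\eta n\langle Tu_a,v_b\rangle.$$
Write $T=O|T|$ with $O$ orthogonal, and assign the score $\langle Ou_a,v_b\rangle$. Each of $u_a,v_b$ has mean zero and covariance $\mathrm{Id}/(n(n+1))$. By (12), the expected quantum score is
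$$\frac{\eta\|T\|_1}{n(n+1)^2}\ge\frac\eta{11n^{3/2}}.$$

A deterministic local strategy scores $\langle O\bar u,\bar v\rangle$, where $\bar u,\bar v$ are the means of the selected vectors. For a traceless Hermitian $X$ of unit norm, (10) gives
$$\mathbb Ee^{n\langle X,u_a\rangle/2}\le\det(I-X/2)^{-1}\le e^{1/4}.$$
Hence $\mathbb E\max_a\langle X,u_a\rangle\le(2\log n+\frac12)/n$. It follows that $\|\bar u\|,\|\bar v\|\le3\log n/n$.

The local score is thus at most $9\log^2n/n^2$, which is below the quantum score. By Lemma 3, finitely many settings witness nonlocality.

**Step 3. The mechanism.** By Proposition 1, we may assume that $\delta$ is below a small absolute constant. Put $n=\lfloor1/\delta\rfloor\le N$ and $k=\lfloor N/n\rfloor$, so that $nk\ge N/2$. Define a channel $\mathcal P$ from $\mathbb C^N$ to $\mathbb C^n$ by
$$\mathcal P^\dagger(M)=(M\otimes I_k)\oplus\frac{\operatorname{Tr}M}nI_{N-nk}.$$
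Take $\mathcal E_A=\mathcal R\circ\mathcal P$ and $\mathcal E_B=\mathcal D_{2\eta_n}\circ\mathcal P$, with outputs embedded in $\mathbb C^N$.

The output on $\Phi_N\in\mathbb H_s$ is $\omega_\eta$ with $\eta=2\eta_nnk/N\ge\eta_n$, so it is Bell nonlocal. By (11), every choice of local output measurements satisfies Lemma 2 with $\ell=100$ and noise parameter $2\eta_n$. The budget is therefore at most
$$C(\sqrt\delta+\eta_n)\le C\sqrt\delta\log^2(e/\delta).$$

For the second statement, take $n=N$ and the channels $\mathcal D_{2\eta_N}\circ\mathcal R$ and $\mathcal D_{1/2}$. Their QLDP budgets are at most $\log\bigl(1+\frac{200\eta_N}{1-2\eta_N}\bigr)$ and $\log(N+1)$. Their product maps $\Phi_N$ to $\omega_{\eta_N}$. ∎

## Appendix F. Proof of Theorem 5

By Proposition 1, we may assume that $\delta$ is small in terms of $\kappa$. Then $N\ge1/\delta$ is large. Apply Lemma 4 with $p=6/\kappa$ and $r=\lceil\delta N\rceil$, noting that $r\ge N^\kappa\ge\delta^{-\kappa}$.

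**Step 1. The experiment.** Alice's setting is $G$, viewed as a symmetric matrix with zero diagonal. Bob's setting is $z$. By the standard norm bounds for subgaussian matrices [19, Section 4.4], there is an absolute $K\ge2$ such that, for every $r\le N$, each of
$$\|G\|\le K\sqrt N,\qquad\Bigl\|\sum_{i\le r}z_iz_i^{\mathsf T}\Bigr\|\le KN$$
fails with probability at most $e^{-N}$. Let $\chi(G)$ and $\chi'(z)$ be the indicators that they hold.

Put $W=\frac1r\sum_iz_iz_i^{\mathsf T}$ if $\chi'=1$, and $W=I$ otherwise. With $q=\delta/(2K)$ and $\eta=12K^2p^2\sqrt\delta$, define
$$A_\pm=\frac12\Bigl(I\pm\frac{\chi G}{K\sqrt N}\Bigr),\qquad B_1=q\bigl((1-\eta)I+\eta W\bigr),\qquad B_0=I-B_1.$$
Here $\tau(W)=1$ and $0\le W\le(K/\delta)I$. The effect $B_0$ also has the form required in Lemma 2, with $(I-qW)/(1-q)\le2I$ in place of $W$. That lemma, with $\ell=K$, shows that every finite subexperiment is $C_\kappa\sqrt\delta$-private on $\mathbb H_s$.

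**Step 2. The local bound.** For a behavior $P$, define
$$E(G,z)=P(+,1|G,z)-P(-,1|G,z),\qquad\mathcal B(P)=\mathbb E_z\bigl[(\mathsf LE(\cdot,z))(z)\bigr].$$
Since $z$ takes finitely many values, $\mathcal B$ is continuous under uniform convergence.

In a local model, $E=\mathbb E_\lambda f_\lambda(G)g_\lambda(z)$ with $|f_\lambda|\le1$ and $0\le g_\lambda\le1$. Let $\bar q=\mathbb E_{\lambda,z}g_\lambda(z)$ be the probability that Bob outputs $1$. Hölder's inequality and Lemma 4 give
$$\mathcal B(P)=\mathbb E_{\lambda,z}[g_\lambda\,\mathsf Lf_\lambda]\le\bar q+\tfrac p2r^{-1/6}\bar q^{\,1-1/p}.$$
On $\Phi_N$ we have $\bar q=q$, and $r^{-1/6}q^{-1/p}\le(2K)^{1/6}\le K$. If every finite subexperiment were local on $\Phi_N$, Lemma 3 would therefore give
$$\mathcal B(P_{\Phi_N})\le Kpq.\tag{13}$$

**Step 3. The quantum value.** Since $\langle A\otimes B\rangle_{\Phi_N}=\tau(AB^{\mathsf T})$,
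$$E(G,z)=\frac{2q\eta}{KN^{3/2}\sqrt r}\sum_e(\chi G_e)(\chi'\xi_e).$$
Both $G_e$ and $\xi_e$ have second moment $1$ and fourth moment at most $3$. Each truncation thus changes them by at most $(3e^{-N})^{1/4}$ in $L^2$. As $\mathsf L$ is a contraction with $\mathsf LG_e=\sigma\xi_e$,
$$\mathbb E_z[\chi'\xi_e\,\mathsf L(\chi G_e)]\ge\sigma-2(3e^{-N})^{1/4}\ge\sigma/2.$$
There are at least $N^2/4$ index pairs, and $r\le2\delta N$. Hence
$$\mathcal B(P_{\Phi_N})\ge\frac{q\eta\sigma}{6K\sqrt\delta}.\tag{14}$$
For our choice of $\eta$, the right side is $Kqp^2/(p-1)$, contradicting (13). Some finite subexperiment is therefore nonlocal on $\Phi_N\in\mathbb H_s$. ∎

## Appendix G. Proofs of Propositions 1 and 2

**Proposition 1.** For $s=0$, use a channel onto a qubit that acts as the identity on a two-dimensional subspace. Follow it by $\mathcal D_\eta$ with $\eta$ just above $2^{-1/4}$. On a Bell pair in that subspace, the output violates CHSH, and the budget is below $4.9$.

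For general $s$, use the input $\Phi_N$. If $N$ is even, keep one qubit factor on each side and proceed as above.

If $N$ is odd, write $\mathbb C^N=(\mathbb C^2\otimes\mathbb C^{(N-1)/2})\oplus\mathbb C$. Each party measures which summand it holds and discards the second tensor factor, obtaining a qutrit. Answering $+1$ on the last summand gives CHSH value at least $(4\sqrt2+2)/3>2.55$.

Now apply $\mathcal D_{0.95}$ to each qutrit. The added components are product states, whose CHSH value is at least $-2$. The total value is therefore at least
$$0.9025\cdot2.55-0.0975\cdot2>2.$$
All induced effects have condition number at most $58$, so the budget is at most $2\log58<9$. ∎

**Proposition 2.** It suffices to treat large $n$. Use Appendix F with $N=n^2$, $r=n$, $\delta=1/n$, $p=6$ and $\eta=1$. Alice's measurements are unchanged.

Bob receives $n$ independent tuples $z^{(1)},\dots,z^{(n)}$. Let $\chi'$ now indicate that the sum of all $N$ matrices $z_i^{(b)}z_i^{(b)\mathsf T}$ has norm at most $KN$. His effects are
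$$B_b=\frac{\chi'}{KN}\sum_iz_i^{(b)}z_i^{(b)\mathsf T}\quad(1\le b\le n),\qquad B_0=I-\sum_{b\ge1}B_b.$$
Let $E_b$ be the correlator for outcome $b$, regarded as a function of $G$ for each setting of Bob. Consider the functional
$$\sum_{b=1}^n\mathbb E\bigl[(\mathsf LE_b)(z^{(b)})\bigr].$$
By Lemma 4, its modulus on a deterministic local strategy is at most
$$\mathbb E\max_b|\mathsf Lf(z^{(b)})|\le1+n^{1/6}\cdot3r^{-1/6}=4.$$

The computation of (14), with $q=1/(Kn)$ and $\sigma=1/10$, applies to each summand. The quantum value is thus at least $\sqrt n/(60K^2)$.

Finally, restrict the functional to behaviors that are constant on the cells of a fine partition, as in Lemma 3. The resulting finite Bell functional obeys the same local bound and has quantum value at least $c\sqrt n$. ∎
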